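# Buying Confidence for Truth Discovery in Crowdsourcing with Copying Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—A crowdsourcing platform wants the cheapest workers whose answers reveal the truth with a prescribed confidence. Existing auctions add up individual accuracy scores, which certifies no such confidence when workers copy. We study arbitrary acyclic copying networks with hidden sources. We assume that copying decisions are independent, and that the sources share a most likely false value, which each gives with probability at least $\gamma$. For tasks with a bounded number of values, we show that one concave program determines the error exponent of the best nonnegatively weighted vote of every set of workers, up to a factor and an additive term depending on $\gamma$. If copying is non-transitive, every source favors the truth, and copied answers may be revised, the same program determines the minimax exponent over all truth discovery rules. We then design a polynomial-time reverse auction that is truthful in the bids and, with probability $1-\beta$, achieves error $\delta$ on each of $m$ tasks. Its expected cost is $O(1+\log(m/\beta)/\log(1/\delta))$ times that of the cheapest set whose vote achieves error $\delta^{O(1/\gamma)}$. It needs either the network or labeled past tasks. Under standard complexity assumptions, this ratio has the optimal order for constant $\beta$, some loss in the exponent is unavoidable, and competing with votes that use negative weights is intractable.

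*Keywords—crowdsourcing; truth discovery; copying network; reverse auction; negative association*

## I. INTRODUCTION

Crowdsourcing obtains reliable answers by paying for redundancy. When workers err independently, the error of a weighted vote decreases exponentially in a sum of individual scores [1]. Hiring a reliable crowd is then a covering problem, and quality-aware auctions are built on this fact [2].

In practice, workers copy from each other and from outside sources, often through intermediaries [3], [4]. Jiang et al. [5] asked how a platform can reach a required confidence on every task, at minimum social cost, when the crowd contains copiers. Their truth discovery stage discounts copied answers. Their auction, however, still requires only that the accuracies of the winners add up to a threshold, and it gives no bound on the probability of error.

Table 1 shows why no such bound can follow. There are $n$ workers and one hidden source, all of accuracy $3/4$, on a binary task. Each worker copies the source with probability $r$. When the source is wrong, the workers are independently right with probability $3(1-r)/4$, and the outcome depends on whether this exceeds $1/2$.

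TABLE 1: CROWDS WITH EQUAL TOTAL ACCURACY

| Copy probability $r$ | Total accuracy | Error of the best nonnegatively weighted vote |
|---|---|---|
| $0$ | $3n/4$ | at most $e^{-n/8}$ |
| $0.1$ | $3n/4$ | at most $e^{-n/17}$ |
| $0.5$ | $3n/4$ | at least $1/8$ |

We therefore address two questions. How much confidence does a given set of workers provide? How can the platform buy that confidence from workers with private costs?

There are three difficulties. First, the platform hires only part of the crowd, so the common sources of the winners may be unobserved. Second, the relevant probabilities are exponentially small, and a variance bound misses them: in the second row of Table 1, the variance of the average answer does not tend to zero. Third, the value of a worker depends on who else is hired, while truthfulness requires a selection rule that is monotone in every bid.

Our results concern the model of Section II, where copying decisions are independent and a common most likely false value has probability at least $\gamma$ at every source.

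- We define the *origin coverage* $\Phi(S)$ of a set $S$ by a concave program. With $num$ false values, the best nonnegatively weighted vote of $S$ has error between $e^{-(8\Phi(S)+33)/\gamma}$ and $num\cdot e^{-\Phi(S)}$. These bounds do not depend on the size, depth or density of the network (Theorem 1).
- Suppose that copying is non-transitive, as in [5], and that the truth is a most likely answer of every source. If copied answers may be revised, no rule of any kind guarantees error below $\frac14e^{-80\Phi(S)/\gamma^3}$ (Theorem 2).
- We design the *Origin Coverage Auction* (*OCA*). It is truthful and individually rational, and it meets the actual error requirements with high probability. Its cost is compared with the cheapest set that meets requirements stronger by a constant factor in the exponent. The ratio is at most logarithmic, and it is 1 when the required errors are at most $\beta/m$ (Theorem 4).
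- Under standard complexity assumptions, we show that the order of this ratio, some loss in the exponent, and the restriction to nonnegative weights are each necessary (Theorem 3).

Section II gives the model. Sections III and IV treat truth discovery. Section V presents the hardness results and the auction, which Section VI analyzes. Sections VII and VIII discuss related work and conclude.

## II. SYSTEM MODEL

### A. Reverse Auction Model

There are $m$ tasks and a set $W$ of $n$ workers. Task $j$ has one true value, $num_j$ false values and an error requirement $\delta_j\in(0,1/2)$. We put

$$\Theta_j=\lceil\ln(num_j/\delta_j)\rceil+2\ \ge 3 .$$

Each worker offers answers to a publicly known set of tasks, and $W_j$ is the set of workers who answer task $j$. Worker $i$ has a private cost $c_i$ and submits a bid $b_i$, both in $\{0,1,\dots,b_{\max}\}$. The platform selects winners $S$, pays $p_i$ to each winner $i$, and uses only the winners' answers. A winner has utility $p_i-c_i$, and a loser has utility zero. The social cost is $\sum_{i\in S}c_i$.

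As in [5], only the bids are strategic. The distribution of the answers does not depend on the bids or on who wins.

### B. Dependence Model of Workers

Each task has its own network. We omit the index $j$ when discussing one task.

**Definition 1.** (Copying network) *A copying network is a finite ordered set $V$ of sources, consisting of the workers of the task and any number of hidden sources. Each source $v$ copies the final answer of an earlier source $u$ with probability $r_{vu}$, and otherwise gives its own answer. Its own answer is true with probability $A_v$. It equals one common false value, the rival, with probability $B_v\ge\gamma$, and each other false value with probability at most $B_v$. All copying decisions and own answers are independent.*

We take $\gamma\le1/2$. The platform does not know which values are the truth and the rival. The condition on false values covers uniform false values, and also any nonuniform distribution of false values shared by the sources.

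Following the copying decisions from $v$ leads to a source that gave its own answer. We call it the *origin* $o(v)$. In the *verbatim crowd*, every worker reports the own answer of its origin. The network is *non-transitive* if a source that can be copied never copies.

Copiers may also verify or redo what they copy. The next definition allows this, provided that it does not make an individual answer worse.

**Definition 2.** (Revised crowd) *A revised crowd is any way of generating the workers' answers such that, conditioned on the copying decisions:*

- *the groups of workers with different origins answer independently;*
- *a worker with origin $v$ gives the truth with probability at least $A_v$, and each false value with probability at most $B_v$.*

Dependence within a group is unrestricted. The verbatim crowd is one revised crowd.

A *vote* has weights $w_i\ge0$ and returns the value with the largest total weight. Ties count as errors. Let $\mathrm{err}(S)$ be the infimum of the error probability in the verbatim crowd over all votes supported on $S$.

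### C. Desirable Properties

- **Computational efficiency:** the mechanism runs in expected polynomial time.
- **Individual rationality:** a worker who bids its cost has nonnegative utility.
- **Truthfulness:** bidding the true cost is a dominant strategy for every outcome of the mechanism's randomness.
- **Confidence:** with probability at least $1-\beta$, the selected workers and weights have error probability at most $\delta_j$ on every task $j$.
- **Social optimization:** the expected social cost is within a guaranteed factor of a stated benchmark.

## III. TRUTH DISCOVERY

### A. Origin Coverage

Give the own answer of source $v$ the score $\eta_v=1$ if it is true, $\eta_v=0$ if it is the rival, and $\eta_v=1/2$ otherwise. For weights $w\ge0$, write

$$|w|=\sum_iw_i,\qquad M_v=\sum_{i:\,o(i)=v}w_i,\qquad Y_v=\eta_vM_v .$$

In the verbatim crowd, the rival strictly beats the truth exactly when $\sum_vY_v<|w|/2$.

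**Definition 3.** (Origin coverage) *Let*

$$F(w)=\sum_{v\in V}\mathbb E\big[1-e^{-Y_v}\big]-\frac{|w|}{2},\qquad \Phi(S)=\max\{F(w):w\ge0\text{ supported on }S\}. \tag{1}$$

The function $F$ is concave, with $F(0)=0$ and $F(w)\le n-|w|/2$, so the maximum exists.

For a binary task, $F$ has a simple meaning. Give each worker $i$ a Poisson number of tickets with mean $w_i$. Then $F(w)$ is the expected number of distinct correct origins of ticket holders, minus half the expected number of tickets. Without copying, $\Phi$ is additive over the workers, and we recover an ordinary coverage constraint.

Copying makes the workers positively correlated. The contributions of the origins, however, are negatively associated, because the origins compete for the same weight. We prove this with Reimer's inequality [6], following its use for coalescing random walks by van den Berg and Kesten [7].

On a finite product probability space, let $E\,\square\,E'$ be the set of outcomes for which there are two disjoint sets of coordinates whose values force $E$ and $E'$, respectively. Reimer's inequality states that $P(E\,\square\,E')\le P(E)P(E')$.

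**Lemma 1.** *Let $I,J\subseteq V$ be disjoint. A nondecreasing function of $(Y_v)_{v\in I}$ and a nondecreasing function of $(Y_v)_{v\in J}$ have nonpositive covariance. The same holds if both functions are nonincreasing.*

*Proof:* Use one coordinate per source, holding its copying decision and its own answer. Let $E$ and $E'$ be increasing events of the two families, and consider an outcome in $E\cap E'$.

Let $K=\{u:o(u)\in I\}$. A chain of copies starting in $K$ stays in $K$. Fixing the coordinates in $K$ therefore fixes the origins of all members of $K$, and the own answers of those origins. Changing the other coordinates cannot decrease any $Y_v$ with $v\in I$, so $K$ forces $E$. Likewise, the disjoint set $\{u:o(u)\in J\}$ forces $E'$.

Hence $P(E\cap E')\le P(E)P(E')$. Summing over level sets gives the claim for nondecreasing functions, and changing both signs gives the other case. ∎

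### B. Error of Weighted Voting

For a false value $f$, let $\eta_i^f$ be $1$, $0$ or $1/2$ according as worker $i$ reports the truth, $f$, or another value. Define

$$\Delta_f(w)=\sum_iw_i\big(\eta_i^f-\tfrac12\big),\qquad \Delta(w)=\min_f\Delta_f(w).$$

The vote errs exactly when $\Delta(w)\le0$. Also put

$$\Psi(w)=\mathbb E\exp\Big(-\sum_iw_i\big(\eta_{o(i)}-\tfrac12\big)\Big)=e^{|w|/2}\,\mathbb E\prod_ve^{-Y_v}.$$

**Lemma 2.** *In every revised crowd, $\mathbb E\,e^{-\Delta(w)}\le num\cdot\Psi(w)$. Moreover, $\Psi(w)\le e^{-F(w)}$.*

*Proof:* Fix $f$ and condition on the copying decisions. If $M_v>0$, convexity gives

$$\exp\Big(-\sum_{o(i)=v}w_i\eta_i^f\Big)\le\sum_{o(i)=v}\frac{w_i}{M_v}e^{-M_v\eta_i^f}.$$

Each $\eta_i^f$ in this sum stochastically dominates $\eta_v$. The conditional expectation of the right side is thus at most that of $e^{-Y_v}$. Multiplying over the independent groups gives $\mathbb E e^{-\Delta_f(w)}\le\Psi(w)$. Summing over $f$ proves the first claim.

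Repeated use of Lemma 1 gives $\mathbb E\prod_ve^{-Y_v}\le\prod_v\mathbb Ee^{-Y_v}$. The second claim follows from $x\le e^{x-1}$. ∎

For the converse, let $h(y)=1-(1+y)e^{-y}$ and $H(w)=\sum_v\mathbb E\,h(Y_v)$. Then

$$F(w)=H(w)+\sum_v\mathbb E\big[Y_ve^{-Y_v}\big]-\frac{|w|}2 . \tag{2}$$

The function $h$ increases from 0 to 1 on $[0,\infty)$, and

$$y^2e^{-y}\le2h(y),\qquad(1-e^{-y})^2\le2h(y). \tag{3}$$

The first inequality is $e^y\ge1+y+y^2/2$. The second follows by comparing derivatives.

We also use a standard change of measure. Data processing gives $\mathrm{KL}(Q\|P)\ge Q(E)\ln(1/P(E))-\ln2$. Therefore

$$Q(E)\ge\tfrac12\quad\Longrightarrow\quad P(E)\ge\tfrac14e^{-2\,\mathrm{KL}(Q\|P)}. \tag{4}$$

**Lemma 3.** *Let $w\neq0$ be supported on $S$. In the verbatim crowd, the rival strictly beats the truth with probability at least $e^{-(8\Phi(S)+33)/\gamma}$.*

*Proof:* Write $\Phi=\Phi(S)$ and $H_0=2\Phi+8$. Rescaling $w$ does not change the vote.

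Suppose first that $H(\lambda w)<H_0$ for all $\lambda>0$. Letting $\lambda\to\infty$ gives $\mathbb E\sum_{v:M_v>0}(1-B_v)\le H_0$. All workers with positive weight report the rival with probability $\mathbb E\prod_{v:M_v>0}B_v$. By Jensen's inequality and $\ln(1/B_v)\le(1-B_v)/\gamma$, this is at least $e^{-H_0/\gamma}$, which suffices.

Otherwise, rescale so that $H(w)=H_0$. Let $P$ be the original law. Define $Q$ by sampling from $P$ and then, independently for each $v$, replacing the own answer of $v$ by the rival with probability $1-e^{-Y_v}$. Let $C=\sum_vY_v$, computed from the final answers. Unmarked expectations refer to $P$.

*Mean.* By (2) and $F(w)\le\Phi$,

$$\mathbb E_QC=\sum_v\mathbb E\big[Y_ve^{-Y_v}\big]\le\frac{|w|}2-(\Phi+8).$$

*Variance.* Given the copying decisions, the terms of $C$ are independent under $Q$. The expected conditional variance is therefore at most $\sum_v\mathbb E[Y_v^2e^{-Y_v}]\le2H_0$.

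The conditional mean of $C$ under $Q$ equals the conditional mean under $P$ of

$$\sum_vY_ve^{-Y_v}=\sum_v(1-e^{-Y_v})-\sum_vh(Y_v).$$

By Lemma 1, (3) and $h^2\le h$, the two sums on the right have variances at most $2H_0$ and $H_0$. Hence

$$\mathrm{Var}_QC\le2H_0+(\sqrt2+1)^2H_0\le8H_0\le(\Phi+8)^2 .$$

Cantelli's inequality now gives $Q(C<|w|/2)\ge1/2$.

*Divergence.* The copying decisions have the same law under $P$ and $Q$. Condition on them and put $D_v=1-e^{-Y_v}$. The $\chi^2$-divergence of the new own answer of $v$ from the old one is

$$\mathbb E D_v^2+\frac{(\mathbb ED_v)^2}{B_v}\le\frac{\mathbb ED_v^2}{B_v}.$$

Here we used $(\mathbb ED_v)^2\le(1-B_v)\mathbb ED_v^2$, which holds because $D_v$ vanishes on the rival. Since $\mathrm{KL}\le\chi^2$, summing over $v$ and applying (3) gives $\mathrm{KL}(Q\|P)\le2H_0/\gamma$.

By (4), $P(C<|w|/2)\ge\frac14e^{-(8\Phi+32)/\gamma}$. Finally, $\ln4\le1/\gamma$. ∎

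Lemmas 2 and 3 answer our first question.

**Theorem 1.** *For every copying network and every set $S$ of workers,*

$$e^{-(8\Phi(S)+33)/\gamma}\ \le\ \mathrm{err}(S)\ \le\ num\cdot e^{-\Phi(S)} .$$

*A maximizer of (1) satisfies the upper bound in every revised crowd.*

### C. Weights of the Workers

Optimal weights are always small in Euclidean norm. This is what will allow the auction to replace a fractional crowd by a random sample.

**Lemma 4.** *Let $w$ attain $\Phi(S)$. Then*

$$\mathbb E\big[\eta_{o(i)}e^{-Y_{o(i)}}\big]\le\tfrac12\quad\text{for all }i\in S, \tag{5}$$

*with equality if $w_i>0$. Furthermore, $H(w)=\Phi(S)$, every $w_i\le\ln2$, and $\sum_iw_i^2\le8\Phi(S)$.*

*Proof:* Condition (5) is the first-order condition for (1). Multiplying it by $w_i$ and summing gives $\sum_v\mathbb E[Y_ve^{-Y_v}]=|w|/2$. Thus $H(w)=\Phi(S)$ by (2).

If $w_i>\ln2$, then $M_{o(i)}>\ln 2$, and the variable in (5) is always below $1/2$. This contradicts equality.

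Finally, $\eta_v^2\ge\eta_v/2$ and $M_v^2\ge\sum_{o(i)=v}w_i^2$. By (3),

$$2\Phi(S)\ge\sum_v\mathbb E\big[Y_v^2e^{-Y_v}\big]\ge\frac12\sum_iw_i^2\,\mathbb E\big[\eta_{o(i)}e^{-Y_{o(i)}}\big]=\frac14\sum_iw_i^2 .\qquad∎$$

We next describe good weights by linear constraints, allowing auxiliary variables. Workers who do not answer the task always receive weight zero.

**Lemma 5.** *Given the network and $\beta'\in(0,1)$, one can construct a random polytope $\mathcal W\subseteq[0,1]^n$, in expected time polynomial in the input size and $\log(1/\beta')$, with the following property. With probability at least $1-\beta'$, it contains every $w\in[0,1]^n$ with $F(w)\ge5\Theta$, and all its members satisfy $F(w)\ge4\Theta$.*

*Proof:* Simulate the network $s$ times. The quantity $\sum_v(1-e^{-Y_v})$ lies in $[0,n]$ and is 1-Lipschitz in $w$ for the $\ell_1$ norm. Take $s=O(n^2(n\log(2n)+\log(1/\beta')))$. By Hoeffding's inequality, with probability $1-\beta'$ its empirical mean is within $1/4$ of its expectation at every point of the grid of spacing $1/(4n)$. It is then within $3/4$ throughout the cube.

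Replace $1-e^{-y}$ by a concave, piecewise linear function with polynomially many rational pieces, which vanishes at 0 and is accurate to $1/(4n)$ on $[0,n]$. At most $n$ of the $Y_v$ are nonzero. We obtain a concave, piecewise linear $\hat F$ with $|\hat F-F|\le1$ on the cube. Set $\mathcal W=\{w\in[0,1]^n:\hat F(w)\ge5\Theta-1\}$. ∎

## IV. TRUTH DISCOVERY FOR GENERAL CASES

### A. Unknown Copying Network

Hidden sources may prevent the platform from learning the network. Suppose instead that it has *labeled samples*: independent past tasks with known truth, on which the workers' answers have the same joint distribution as on the present task. No attempt to recover the network is needed.

**Lemma 6.** *From $s=\lceil\frac{16}{\delta}(n\ln(n+1)+\ln\frac2{\beta'})\rceil$ labeled samples of a revised crowd, one can construct in polynomial time a polytope $\mathcal W\subseteq[0,1]^n$ with the following property. Fix any $w^\circ\in[0,1]^n$ with $F(w^\circ)\ge5\Theta$. With probability at least $1-\beta'$, we have $w^\circ\in\mathcal W$, and every $w\in\mathcal W$ satisfies $P(\Delta(w)\le3\Theta)\le\delta/2$.*

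*Proof:* The loss $\ell(w)=\max\{0,3\Theta+2-\Delta(w)\}$ is a maximum of affine functions. Let $\mathcal W$ consist of the points of the cube whose average loss on the samples is at most $\delta/4$.

By Lemma 2,

$$\mathbb Ee^{\ell(w^\circ)}\le1+num\cdot e^{2-2\Theta}\le1+\delta/8.$$

The exponential Markov inequality gives $P(w^\circ\notin\mathcal W)\le e^{-s\delta/8}\le\beta'/2$.

Now consider the grid of spacing $1/n$. By the Chernoff bound, the following fails with probability at most $(n+1)^ne^{-s\delta/16}\le\beta'/2$: for every grid point $w'$, if the event $\Delta(w')\le3\Theta+\frac12$ has probability above $\delta/2$, then its empirical frequency is above $\delta/4$.

Assume that this holds, and suppose $P(\Delta(w)\le3\Theta)>\delta/2$. The nearest grid point $w'$ always has $|\Delta(w')-\Delta(w)|\le\frac12$. Hence $\Delta(w)\le3\Theta+1$, and so $\ell(w)\ge1$, on more than a $\delta/4$ fraction of the samples. Thus $w\notin\mathcal W$. ∎

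### B. Arbitrary Truth Discovery Rules

A rule that relies on the exact joint distribution can beat every vote, as Theorem 3(c) will illustrate. In non-transitive networks, this advantage disappears, up to constants in the exponent, once copiers may revise their answers.

Let $\mathrm{err}^*(S)$ be the minimax error of $S$. The infimum is over all randomized rules that know the network and see the answers of $S$. The supremum is over the true value and the revised crowd.

**Theorem 2.** *If the network is non-transitive and $A_v\ge B_v$ for all $v$, then for every $S$,*

$$\tfrac14e^{-80\Phi(S)/\gamma^3}\ \le\ \mathrm{err}^*(S)\ \le\ num\cdot e^{-\Phi(S)} .$$

*Proof:* The upper bound is part of Theorem 1. For the lower bound, we construct a revised crowd $P$ that is close to a law $Q$ treating the truth and the rival symmetrically.

Let $w$ attain $\Phi=\Phi(S)$, and put $d_v=\mathbb E[\eta_v(1-e^{-Y_v})]$. By (3) and Lemma 4, $\sum_vd_v^2\le2\Phi$.

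Let $\pi_{iv}=P(o(i)=v)$. The origins of different workers are independent, because the network is non-transitive. Conditioned on $o(i)=v$, the weight $M_v$ is therefore stochastically at most $w_i$ plus the unconditioned $M_v$. So (5) gives

$$\sum_v\pi_{iv}(\mathbb E\eta_v-d_v)=\sum_v\pi_{iv}\,\mathbb E\big[\eta_ve^{-Y_v}\big]\le\tfrac12e^{w_i}\qquad(i\in S). \tag{6}$$

*The crowd $P$.* Call $v$ *heavy* if $d_v>\gamma/4$, and *light* otherwise. Workers with a heavy origin copy it verbatim. Each light origin $v$ draws an independent sign $\zeta_v\in\{\pm1\}$ with mean $2d_v/\gamma$. Given this sign, its workers answer independently, with

$$P(\text{truth})=A_v-d_v+\tfrac\gamma2\zeta_v,\qquad P(\text{rival})=B_v+d_v-\tfrac\gamma2\zeta_v .$$

The other values keep their original probabilities. These numbers are nonnegative because $A_v\ge B_v\ge\gamma$, and their means are $A_v$ and $B_v$.

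Condition on the signs and on the event that the own answer of every heavy source is the rival. The workers are then independent. Worker $i$ gives the truth with probability $a_i+\epsilon_i$ and the rival with probability $a_i'-\epsilon_i$, where

$$\epsilon_i=\frac\gamma2\sum_{v\text{ light}}\pi_{iv}\zeta_v ,$$

and $a_i$ and $a_i'\ge\gamma$ are constants. Since $\mathbb E\eta_v-d_v\ge0$ for every $v$, (6) yields

$$\frac{1+a_i-a_i'}2=\sum_{v\text{ light}}\pi_{iv}(\mathbb E\eta_v-d_v)\le\frac{e^{w_i}}2 .$$

As $w_i\le\ln2$, we get $a_i-a_i'\le2w_i$.

To complete $P$, each worker with $a_i<a_i'$ independently corrects a rival answer to the truth with probability $\kappa_i=(a_i'-a_i)/(2a_i')$. Its two conditional probabilities become $\frac{a_i+a_i'}2\pm(1-\kappa_i)\epsilon_i$. The resulting $P$ satisfies Definition 2.

*The law $Q$.* Under $Q$, every heavy source has the rival as its own answer, and the signs are uniform. Given these, the workers answer independently as under $P$, with one change: a worker with $a_i\ge a_i'$ uses the probabilities $\frac{a_i+a_i'}2\pm\epsilon_i$. Reversing all signs shows that the law of the answers under $Q$ is invariant under exchanging the truth and the rival.

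We bound $\mathrm{KL}(Q\|P)$ by the chain rule.

- A heavy source contributes $\ln(1/B_v)\le1/\gamma\le16d_v^2/\gamma^3$.
- A light source contributes $-\frac12\ln(1-4d_v^2/\gamma^2)\le4d_v^2/\gamma^2$.
- For a worker with $a_i\ge a_i'$, two probabilities, each at least $\gamma/2$, change by at most $w_i$. By $\mathrm{KL}\le\chi^2$, this worker contributes at most $4w_i^2/\gamma$.

By Lemma 4, the total is at most $32\Phi/\gamma^3+32\Phi/\gamma\le40\Phi/\gamma^3$. Restricting to the answers cannot increase the divergence.

Exchanging the two values in $P$ gives a second revised crowd, whose truth is the former rival. By symmetry, its answers satisfy the same divergence bound. Under $Q$, any rule outputs one of these two values with probability at most $1/2$. Apply (4) to the crowd in which that value is true. ∎

## V. REVERSE AUCTION DESIGN

### A. Hardness of Worker Selection

We first identify the limits of efficient selection, even with public costs and known networks.

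Suppose that some set satisfies $\mathrm{err}_j\le\delta_j^\kappa$ for all $j$, and let $c^*$ be the least cost of such a set. A randomized polynomial-time algorithm is a *$(\kappa,\rho)$-approximation* if, on every such instance, with probability at least $2/3$ it returns a set of cost at most $\rho c^*$ with $\mathrm{err}_j\le\delta_j$ for all $j$.

**Theorem 3.** *The following statements hold for binary tasks and verbatim crowds.*

*(a) Unless $NP\subseteq BPP$, there are constants $\gamma>0$ and $\kappa>1$ for which no $(\kappa,\rho)$-approximation exists for any finite $\rho$, even with one task.*

*(b) Unless $NP\subseteq BPP$, for $\gamma=1/4$, fixed $\kappa\ge1$ and a common requirement $\delta\in[1/m,1/3]$, no $(\kappa,\rho)$-approximation has $\rho=o(\log m/\log(1/\delta))$.*

*(c) Consider one task and a non-transitive network with $\gamma=1/4$. Suppose that some set admits a vote with real, possibly negative, weights and error at most $e^{-\sqrt n}$. Let $c^*$ be the least cost of such a set, and fix $\varepsilon\in(0,1)$. Unless $NP\subseteq BPTIME(2^{\mathrm{polylog}\,n})$, no randomized polynomial-time algorithm finds a set of cost at most $2^{\log^{1-\varepsilon}n}c^*$ on which some rule has error at most $1/3$ for both true values.*

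*Proof of (a):* For some $\varepsilon>0$, it is NP-hard to distinguish cubic graphs with a vertex cover of size at most $k$ from those with none smaller than $(1+4\varepsilon)k$ [8]. We may take $1/\varepsilon$ to be an integer and $N/2\le k\le N$, where $N$ is the number of vertices. Put

$$\gamma=2^{-5/\varepsilon},\qquad\delta=\gamma^{(1+\varepsilon)k}=(\gamma/32)^k,\qquad\kappa=\frac{1+2\varepsilon}{1+\varepsilon}.$$

Every own answer is wrong with probability $\gamma$. Each vertex is an independent hidden source. Each edge is a hidden source that copies a uniformly random endpoint. Each edge has $g$ workers of cost zero, who copy it with probability $1/2$. We also add $O(N)$ independent workers of cost 1, enough to achieve error $\delta^\kappa$.

If there is a cover of size $k$, all edge sources are wrong with probability at least $\gamma^k2^{-3N/2}\ge(\gamma/8)^k$. The free workers are then independently wrong with probability at least $1/2$. Every vote of the free workers thus has error at least $\frac12(\gamma/8)^k>\delta$, so a feasible set has positive cost.

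In the other case, at least $(1+3\varepsilon)k$ vertices are wrong with probability at most $2^N\gamma^{(1+3\varepsilon)k}$. If fewer are wrong, at least $\varepsilon k$ edges have two correct endpoints. These form at least an $\varepsilon/3$ fraction of the edges. The expected fraction of correct free workers is then at least

$$\frac{1-\gamma}2+\frac\varepsilon6\ge\frac12+\frac\varepsilon{12}.$$

For a large constant $g$, Hoeffding's inequality bounds the overall error of their majority by $2\cdot4^k\gamma^{(1+3\varepsilon)k}\le\delta^\kappa$. So $c^*=0$, and the cost of the output distinguishes the two cases. ∎

*Proof of (b):* Set cover on $m$ elements is NP-hard to approximate within $\frac12\ln m$ [9]. Make each element a task. Replace each set by $K=\lceil8\kappa\ln(1/\delta)\rceil$ independent workers of accuracy $3/4$ and cost 1, who answer its elements. Their majority has error at most $e^{-K/8}\le\delta^\kappa$. Hence $c^*$ is at most $K$ times the size of a minimum cover. Every feasible set of workers covers all tasks, so a $(\kappa,\rho)$-approximation approximates set cover within $\rho K$. ∎

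*Proof of (c):* A Label Cover instance of size $N$ consists of a bipartite graph with edge set $E$, an alphabet $\Sigma$, and maps $\phi_e:\Sigma\to\Sigma$. Labels $a,b$ on the endpoints of $e=(u,v)$ satisfy $e$ if $\phi_e(a)=b$. Under the stated assumption, no randomized polynomial-time algorithm distinguishes satisfiable instances from those in which at most a $2^{-\log^{1-\varepsilon/2}N}$ fraction of the edges can be satisfied [10], [11, Sec. 3].

We adapt the vectors of Arora et al. [12]. Let $I=E\times(\Sigma\cup\{*\})$. For each vertex–label pair $k$, define $z_k\in\{0,1\}^I$ as follows.

- For a left vertex $u$, $z_{(u,a)}$ is 1 at $(e,\phi_e(a))$ for each edge $e$ at $u$.
- For a right vertex $v$, $z_{(v,b)}$ is 1 at $(e,b')$ for each edge $e$ at $v$ and each $b'\ne b$.

All other entries are zero. The vectors of a satisfying labeling sum to the all-ones vector.

*The network.* Let $y\in\{0,1\}$ be the truth and let $t=\lceil\log_2(50|\Sigma|)\rceil$. Create $t$-bit numbers $U_c$ for $c\in I$, and $R_k$ for each pair $k$. Each bit is the answer of an independent source of accuracy $1/2$. The bits of $U$ are hidden. The bits of $R_k$ are workers, each costing the degree of the vertex of $k$. Put

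$$D_0=y+\sum_cU_c,\qquad D_k=z_k\cdot U+R_k,\qquad\Lambda=2^{t+1}(|I|+1).$$

For each of these sums, create a group of $g$ workers of cost zero. Such a worker copies the bit of value $2^l$ of each number $U_c$ or $R_k$ in its sum with probability $2^l/\Lambda$. With the remaining probability $q\ge1/2$, it gives its own answer. The own accuracy is $\frac12+\frac1{2q\Lambda}\le\frac34$ in group 0, and $\frac12$ in the other groups.

Given the numbers, the free workers are independent. A worker in group $k$, including $k=0$, answers 1 with probability equal to a constant plus $D_k/\Lambda$. To ensure that $c^*$ exists, add $g$ independent workers of accuracy $3/4$, each costing more than $2nt|E|$.

*Satisfiable case.* Buy the free workers and the bits of $R_k$ for the pairs $k$ of a satisfying labeling. The cost is $2t|E|$. Code the answers as $\pm1$. Let $X_k$ be the average answer of group $k$, and let $\bar R_k=2R_k-(2^t-1)$, which is linear in the coded bits. Summing over the pairs of the labeling, the signed vote

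$$X_0-\sum_k\big(X_k-\bar R_k/\Lambda\big)$$

has conditional mean $(2y-1)/\Lambda$. By Hoeffding's inequality, its error is at most $\exp(-g/(2\Lambda^2(N+1)))$. A sufficiently large polynomial $g$ makes this at most $e^{-\sqrt n}$.

*Unsatisfiable case.* Let $\rho=2^{\log^{1-\varepsilon}n}$, and consider any set of cost at most $2\rho t|E|$. Let $\Sigma_v$ be the set of labels of $v$ for which some bit was bought. At least half of the edges $(u,v)$ have $|\Sigma_u|+|\Sigma_v|\le4\rho t$. If every edge had a satisfying pair in $\Sigma_u\times\Sigma_v$, random labels from these sets would satisfy a $1/(8\rho^2t^2)$ fraction of the edges in expectation. Since $n$ is polynomial in $N$, this is impossible for large $N$.

So some edge $e=(u,v)$ has $\phi_e(\Sigma_u)\cap\Sigma_v=\emptyset$. Define $\sigma\in\mathbb Z^I$ to be 1 at $(e,b)$ for $b\in\Sigma_v$, to be $1-|\Sigma_v|$ at $(e,*)$, and to vanish elsewhere. Its entries sum to 1. We have $z_k\cdot\sigma=0$ whenever a bit of $R_k$ was bought. In general, $z_k\cdot\sigma\in\{0,1\}$, and it is nonzero for at most $2|\Sigma|$ pairs.

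The substitution

$$(y=1,\ U,\ R_k)\ \longmapsto\ (y=0,\ U+\sigma,\ R_k-z_k\cdot\sigma)$$

preserves $D_0$, every $D_k$ and every purchased bit. It changes the uniform law of $(U,R)$ by at most $5|\Sigma|/2^t\le1/10$ in total variation. The laws of the purchased answers under the two truths are therefore within $1/10$. Every rule has error at least $0.45$ for one of them, so the cost of the output distinguishes the two cases. ∎

### B. Winner Selection and Payment Determination

*OCA* first builds a polytope $\mathcal W_j$ for each task, without looking at the bids. It then solves a linear program in which $x_i$ is the fraction of worker $i$ that is hired.

**Objective:** Minimize $\sum_{i\in W}b_ix_i$

**Subject to,** for all workers $i$ and tasks $j$:

$$w^j\in\mathcal W_j,\qquad 0\le w_i^j\le x_i\le1, \tag{7}$$

$$y_i^j\ge2\alpha w_i^j-\alpha^2x_i\quad\text{for }\alpha\in\{0,\tfrac1n,\dots,1\},\qquad\sum_iy_i^j\le5\Theta_j. \tag{8}$$

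The constraints in (8) are perspective cuts [13]. For $0\le w\le x$ with $x>0$, we have $w^2/x-(2\alpha w-\alpha^2x)=x(w/x-\alpha)^2$. Choosing the nearest $\alpha$ shows that every feasible solution satisfies

$$\sum_{i:\,x_i>0}\frac{(w_i^j)^2}{x_i}\le5\Theta_j+1\le6\Theta_j . \tag{9}$$

We apply randomized rounding [14], after scaling by

$$L=\max\Big\{1,\ \frac{\lceil\ln(2m/\beta)\rceil}{\min_j\Theta_j}\Big\}.$$

---

**Algorithm 1: Origin Coverage Auction**

**Input:** bids $b_i$, requirements $\delta_j$, failure probability $\beta$, and a network or labeled samples for each task

**Output:** winner set $S$, payments, and a vote for each task

//Calibration Phase

1: Build each $\mathcal W_j$ by Lemma 5 or Lemma 6, with $\beta'=\beta/(2m)$.

//Winner Selection Phase

2: Draw independent thresholds $\tau_i$, uniform on $(0,1]$.

3: Solve the linear program with a fixed deterministic polynomial-time algorithm. If it is infeasible, hire nobody and stop.

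4: Set $q_i\leftarrow\min\{1,Lx_i\}$ and $S\leftarrow\{i:\tau_i\le q_i\}$.

//Payment Determination Phase

5: Pay each winner the largest bid in $\{0,\dots,b_{\max}\}$ with which it would still win, keeping everything else fixed.

//Truth Discovery Phase

6: On task $j$, use weight $\tilde w_i^j=w_i^j/q_i$ for each winner $i$, and weight zero for the other workers.

---

## VI. MECHANISM ANALYSIS

We verify the properties of Section II-C in turn.

**Lemma 7.** *OCA is truthful and individually rational.*

*Proof:* Fix the polytopes, the thresholds and the other bids. The feasible region does not depend on the bids. Let $x$ and $x'$ be optimal when worker $i$ bids $b_i$ and $b_i'>b_i$, respectively. Adding the two optimality inequalities gives $(b_i'-b_i)(x_i-x_i')\ge0$.

Thus $x_i$ is nonincreasing in the bid. Either the worker never wins, or it wins exactly when its bid is at most a critical value $p_i$, which is then its payment. A truthful bid wins exactly when $p_i-c_i\ge0$. Both properties follow, as in Myerson's characterization [15]. ∎

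**Lemma 8.** *OCA is computationally efficient.*

*Proof:* By Lemmas 5 and 6, the size of the linear program is polynomial in the input size and $\log(1/\beta)$. By monotonicity, binary search finds each payment with $O(\log(b_{\max}+2))$ further solutions. The thresholds are generated bit by bit, and comparing one with a rational number takes expected polynomial time. ∎

With known networks, the running time is polynomial in $\log(1/\delta_j)$. With labeled samples, the input itself has size proportional to $1/\delta_j$.

Let $S^*$ be a cheapest set satisfying

$$\Phi_j(S^*\cap W_j)\ge40\,\Theta_j\quad\text{for every task }j, \tag{10}$$

assuming that one exists. For each $j$, take a maximizer of (1) on $S^*\cap W_j$ and multiply it by $5\Theta_j/\Phi_j(S^*\cap W_j)\le1/8$. Call the result $w^{\circ j}$. Concavity and Lemma 4 give

$$w^{\circ j}\in[0,1]^n,\qquad F_j(w^{\circ j})\ge5\Theta_j,\qquad\sum_i(w_i^{\circ j})^2\le\frac{200\,\Theta_j^2}{\Phi_j(S^*\cap W_j)}\le5\Theta_j . \tag{11}$$

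Call the calibration *successful* if, for every task, the conclusion of Lemma 5 or Lemma 6 holds, with $w^\circ=w^{\circ j}$ in the latter case. These vectors do not depend on the samples. Calibration therefore succeeds with probability at least $1-\beta/2$.

**Lemma 9.** *After a successful calibration, the linear program is feasible. Under truthful bids, the expected social cost is at most $L\sum_{i\in S^*}c_i$.*

*Proof:* Let $x$ be the indicator vector of $S^*$, and set $w^j=w^{\circ j}$ and $y_i^j=(w_i^{\circ j})^2$. By (11), this satisfies (7) and (8). The optimal value is thus at most the cost of $S^*$. In Algorithm 1, each worker wins with probability at most $L$ times its optimal fraction. ∎

**Lemma 10.** *After a successful calibration, with probability at least $1-\beta/2$ over the thresholds, the vote for every task $j$ has error probability at most $\delta_j$. For a task calibrated from its network, this holds simultaneously for all revised crowds. For a task calibrated from samples, it holds for the sampled crowd.*

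*Proof:* Fix a task and a vector $Z\in[-\frac12,\frac12]^n$. If $q_i\in\{0,1\}$, then $\tilde w_i=w_i$. Otherwise $q_i=Lx_i$, and $u=w_iZ_i/x_i$ satisfies $|u|\le\frac12$. Using $e^{-u}\le1-u+\frac23u^2$, we get

$$\mathbb E_\tau e^{-L\tilde w_iZ_i}=1+q_i(e^{-u}-1)\le\exp\Big(-Lw_iZ_i+\frac{Lw_i^2}{6x_i}\Big).$$

Multiplying over the workers and applying (9) gives

$$\mathbb E_\tau e^{-L\,\tilde w\cdot Z}\le e^{-L\,w\cdot Z+L\Theta}. \tag{12}$$

*Known network.* Take $Z_i=\eta_{o(i)}-\frac12$. By Minkowski's inequality, (12), and Lemmas 2 and 5,

$$\big(\mathbb E_\tau\Psi(\tilde w)^L\big)^{1/L}\le e^{\Theta}\Psi(w)\le e^{-3\Theta}.$$

So $\Psi(\tilde w)\le e^{-\Theta}$ except with probability $e^{-2L\Theta}$. In that event, Lemma 2 bounds the error in every revised crowd by $num\cdot e^{-\Theta}\le\delta$.

*Labeled samples.* The event $\Delta(w)\le3\Theta$ has probability at most $\delta/2$. Fix any answers outside this event, and apply (12) with $Z_i=\eta_i^f-\frac12$ for each $f$. The probability over the thresholds that $\Delta(\tilde w)\le0$ is at most $num\cdot e^{-2L\Theta}$. By Fubini's theorem and Markov's inequality, such answers contribute more than $\delta/2$ to the error of $\tilde w$ with probability at most

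$$\frac{2\,num}{\delta}\,e^{-2L\Theta}\le e^{-L\Theta}.$$

In both cases, a task fails its requirement with probability at most $e^{-L\Theta}\le\beta/(2m)$. A union bound completes the proof. ∎

We can now state the main result.

**Theorem 4.** *Suppose that every task follows a copying network as in Definition 1, and that the platform has either the network or the labeled samples of Lemma 6. Then OCA is computationally efficient, individually rational and truthful.*

*Let $S'$ be a fixed set of workers satisfying one of the following conditions.*

*(i) For every task, $\mathrm{err}_j(S')\le e^{-331\,\Theta_j/\gamma}$.*

*(ii) Every network is non-transitive with $A_v\ge B_v$ for all $v$, and for every task, $\mathrm{err}^*_j(S')\le e^{-3201\,\Theta_j/\gamma^3}$.*

*Then calibration succeeds with probability at least $1-\beta/2$. Given a successful calibration and truthful bids, the expected social cost is at most $L\sum_{i\in S'}c_i$, and with probability at least $1-\beta/2$ all error requirements $\delta_j$ are met in the sense of Lemma 10. If every $\delta_j\le\beta/m$, then $L=1$.*

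*Proof:* Since $\Theta_j\ge3$, Theorem 1 in case (i), or Theorem 2 in case (ii), shows that $S'$ satisfies (10). Hence $S^*$ exists and costs no more than $S'$. Lemmas 7–10 give the claims, and the last sentence follows from the definition of $L$. ∎

The mechanism does not need to know $\gamma$, which affects only the benchmark. For binary tasks, a common $\delta$ and a small constant $\beta$, Markov's inequality shows that *OCA* is an $\big(O(1/\gamma),\,O(1+\log m/\log(1/\delta))\big)$-approximation. The cost ratio matches Theorem 3(b).

## VII. RELATED WORK

### A. Truth Discovery with Dependent Workers

Dong et al. introduced the probabilistic copying model on which ours is based [3], and later studied the detection of transitive copying [4]. For independent voters, Berend and Kontorovich [1] bound the optimal error from both sides by an additive committee potential. Origin coverage plays the corresponding role in copying networks.

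For correlated voters, Ladha [16] gives a jury theorem based on pairwise correlations. Such second-moment bounds do not give the exponential decay in Table 1. Random delegation in liquid democracy creates similar forests of origins [17], although the question there is whether delegation helps an electorate with equal weights. Recent studies examine correlated errors in panels of language models [18], [19].

The idea behind Lemma 1 comes from [7]. Definition 2 is in the spirit of semirandom models, in which apparently helpful changes defeat methods that depend on the exact distribution [20].

### B. Quality-aware Selection and Incentive Mechanisms

Source selection [21] and jury selection [22] optimize quality against cost for independent sources. Jin et al. [2] combine weighted aggregation with an auction under additive coverage constraints. Nushi et al. [23] allow dependence within known disjoint groups and maximize a submodular information objective. A recent study selects correlated language models under a budget, using calibration data and a learned aggregator [24].

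The closest work is that of Jiang et al. [5], who posed the procurement problem with copiers. Their approximation guarantee concerns the sum of accuracies. We know of no earlier selection algorithm, truthful or not, with guarantees on both cost and actual error in general copying networks.

## VIII. CONCLUSION

Origin coverage measures the confidence that a vote can extract from any set of workers in a copying network. For non-transitive networks whose sources favor the truth, it also measures the confidence that any rule can guarantee against revisions. Its concavity and the small norm of its optimal weights lead to a truthful auction. The cost ratio of this auction has the optimal order, against a benchmark that is stronger by a constant factor in the error exponent.

We have not optimized the constants or their dependence on $\gamma$. Whether Theorem 2 extends to transitive networks remains open.
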